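\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\prob}{\mathbb P}
\newcommand{\Her}{\mathcal H}
\newcommand{\bX}{\mathbf X}
\newcommand{\bS}{\mathbf S}
\newcommand{\Rin}{R_{\mathrm{in}}}
\newcommand{\Rout}{R_{\mathrm{out}}}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}

\title{\bfseries\Large Hermitian Random Walks with Determinantal Eigenvalues}
\author{Claude}
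\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We ask which random walks on the $N\times N$ Hermitian matrices, $N\geq2$, share with the Laguerre Unitary Process the property that their eigenvalues are determinantal in space and time. We assume that the walk starts at zero, that it has a density at some time, and that the traceless part of its step is not confined to a half-space through the origin. We assume no invariance, no moments and no particular form of the kernel. We prove that the eigenvalue process is determinantal from some time onwards if and only if the step is an exponential tilt of a unitarily invariant matrix with independent diagonal entries. Under the same assumptions, the only L\'evy process with determinantal eigenvalues is Hermitian Brownian motion with a drift.
\end{abstract}

\section{Introduction}

The Laguerre Unitary Process (LUP) of Ipsen~\cite{Ipsen} is the random walk $\mathbf L(t)$ whose steps have density proportional to $e^{-\tr X}$ on the positive definite matrices. Its eigenvalues form a spatiotemporal determinantal point process, as do those of Hermitian Brownian motion~\cite{Dyson}. Ipsen proposed a wider study of processes with stationary independent increments which have this property. He also argued that such a study should allow discrete time, since the LUP has no continuous-time extension.

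Two sources of further examples are available. The first is the class of P\'olya ensembles, introduced for sums of matrices by Kuijlaars and Rom\'an~\cite{KR} and related to P\'olya frequency functions by F\"orster, Kieburg and K\"osters~\cite{FKK}; see~\cite{Kieburg} for their kernels and~\cite{Wolfs} for a classification of those which are also multiple orthogonal polynomial ensembles. The second is exponential tilting, which gives Brownian motion a drift and gives the LUP a covariance matrix~\cite{BP,DW}. In these examples one computes the joint law of the eigenvalues from a group integral and applies the Eynard--Mehta theorem~\cite{EM}.

Here we ask the converse question: what does the mere existence of a correlation kernel say about the step? We have not found this question in the literature. For a general step there is no group integral to evaluate, and the eigenvalues need not be a Markov process. Moreover, the kernel may be an arbitrary complex function. We show that, under a non-degeneracy condition, the existence of a kernel nevertheless forces a hidden unitary invariance, and that the two constructions above give all the examples.

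We write $\Her_N$ for the $N\times N$ Hermitian matrices, and always take $N\geq2$.

\begin{definition}\label{def:walk}
The walk with step $\bX$ is $\bS(t)=\bX_1+\cdots+\bX_t$, where the $\bX_k$ are independent copies of the $\Her_N$-valued random variable $\bX$. The step is \emph{non-degenerate} if
\begin{enumerate}
\item[(A)] $\bS(t)$ has a density on $\Her_N$ for some $t$, and
\item[(B)] $\prob(\tr T\bX<0)>0$ for every non-zero traceless $T\in\Her_N$.
\end{enumerate}
\end{definition}

Condition (B) holds if the support of $\bX$ contains a neighbourhood of a multiple of the identity, or a translate of the positive definite cone. Given (A), it also holds if $\E\bX$ is a multiple of the identity or if $\bX$ is unitarily invariant. Indeed, in these two cases $\tr T\bX\geq0$ almost surely would force $\tr T\bX=0$ almost surely.

\begin{definition}\label{def:det}
The eigenvalues are \emph{determinantal on a set of times} $\mathcal T$ if there is a measurable kernel $K:(\R\times\mathcal T)^2\to\C$ such that, for every $k\geq1$ and all $t_1,\ldots,t_k\in\mathcal T$, their $k$-point correlation function with respect to Lebesgue measure exists and equals
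\[
\det_{1\leq i,j\leq k}\big(K(x_i,t_i\,|\,x_j,t_j)\big)\qquad\text{for almost all }x\in\R^k.
\]
\end{definition}

As usual, all orders $k$ are included, so the determinant vanishes almost everywhere when more than $N$ of the times coincide.

\begin{definition}\label{def:polya}
A \emph{P\'olya matrix} is a unitarily invariant random matrix $\bX_0\in\Her_N$ whose diagonal entries are independent and non-constant. A \emph{tilted P\'olya matrix} is a random matrix with law
\begin{equation}\label{tilt}
\prob(\bX\in dX)=\frac{e^{\tr\Theta X}}{\E\, e^{\tr\Theta\bX_0}}\,\prob(\bX_0\in dX),
\end{equation}
where $\Theta\in\Her_N$ is such that the denominator is finite.
\end{definition}

The characteristic function of a P\'olya matrix is a product over the eigenvalues of its argument. Thus, apart from smoothness assumptions, these are the ensembles of~\cite{KR,FKK}. The step of the LUP is the P\'olya matrix whose diagonal entries are gamma distributed with shape $N$. Our main result is the following.

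\begin{theorem}\label{thm:main}
For a walk with a non-degenerate step $\bX$, the following are equivalent.
\begin{enumerate}
\item[(i)] For some $t_0$, the eigenvalues are determinantal on $\{t_0,t_0+1,\ldots\}$.
\item[(ii)] For some $t_0$, the eigenvalues are determinantal on every set of three times greater than $t_0$, with a kernel that may depend on the three times.
\item[(iii)] $\bX$ is a tilted P\'olya matrix.
\end{enumerate}
When they hold, one may take $t_0=N$ in (i), with the kernel~\eqref{kernel} below.
\end{theorem}

The new part is the implication from (ii) to (iii). We record two consequences. The first singles out the LUP, with an arbitrary covariance and run one rank at a time, among sample covariance processes. The second shows that the obstruction to continuous time noticed in~\cite{Ipsen} applies to every non-Gaussian walk in our classification.

\begin{corollary}\label{cor:wishart}
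Let $\mathbf v\in\C^N$ have a density which is positive near the origin. The walk with step $\mathbf v\mathbf v^*$ satisfies (i) if and only if $\mathbf v\mathbf v^*$ has the law of $\mathbf g\mathbf g^*$, where $\mathbf g$ is a centred circular complex Gaussian vector with non-singular covariance.
\end{corollary}

\begin{corollary}\label{cor:levy}
Let $\mathbf Y$ be an $\Her_N$-valued L\'evy process such that $\mathbf Y(1)$ is a non-degenerate step. Its eigenvalues are determinantal on $(0,\infty)$ if and only if $\mathbf Y(t)=\sigma\mathbf B(t)+tA$, where $\mathbf B$ is standard Hermitian Brownian motion, $\sigma>0$ and $A\in\Her_N$.
\end{corollary}

Section~\ref{sec:polya} proves that (iii) implies (i). Section~\ref{sec:algebra} derives an algebraic constraint on kernels with $N$ particles at each time. Section~\ref{sec:long} applies this constraint to long bridges of the walk and completes the proofs.

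We close this section with two comments on the hypotheses. First, the three times in (ii) cannot be replaced by one. If $A$ has distinct eigenvalues, then $\mathbf L(t)+tA$ has determinantal eigenvalues at each fixed time~\cite[Section 4.1]{KR}. However, the support of its step is not unitarily invariant, so by Theorem~\ref{thm:main} it has no spatiotemporal kernel. This is in contrast to Brownian motion with a drift. Second, some non-degeneracy is needed. If $\gamma_1,\gamma_2$ are independent gamma processes, then the eigenvalues of $\diag(\gamma_1(t),-\gamma_2(t))$ are independent one-particle Markov processes on disjoint half-lines, and hence determinantal. This example violates both (A) and (B). We do not know whether (B) can be dropped when (A) holds.

\section{Eigenvalues of tilted P\'olya walks}\label{sec:polya}

This section uses the spherical transform method of~\cite{KR}. We give the proofs because we need the statements without smoothness assumptions.

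Eigenvalues are listed in uniformly random order, and $\triangle(x)=\prod_{j<k}(x_k-x_j)$. The Harish-Chandra--Itzykson--Zuber formula~\cite{HC,IZ} reads
\begin{equation}\label{hciz}
\psi_\xi(x):=\int_{U(N)}e^{i\tr\diag(\xi)U\diag(x)U^*}dU=C_N\frac{\det(e^{i\xi_jx_k})}{\triangle(\xi)\triangle(x)},
\end{equation}
where $dU$ is normalised Haar measure and $C_N\neq0$. A finite symmetric signed measure on $\R^N$ is determined by its integrals against the functions $\psi_\xi$, since these give the Fourier transform of the corresponding invariant measure on $\Her_N$.

The first lemma is a form of the known relation between eigenvalues and diagonal entries; compare~\cite{DRW,KZ}.

\begin{lemma}\label{lem:reflection}
Let $\bX$ be unitarily invariant, let $g$ be the law of its diagonal, and let $x\in\R^N$ have distinct entries. The eigenvalues of $\diag(x)+\bX$ have law
\begin{equation}\label{reflection}
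\frac{\triangle(y)}{N!\,\triangle(x)}\,G(x,dy),\qquad
G(x,dy):=\sum_{\sigma\in S_N}\sgn(\sigma)\,g(dy-\sigma x),
\end{equation}
where $(\sigma x)_j=x_{\sigma(j)}$.
\end{lemma}

\begin{proof}
Suppose first that $\bX$ is bounded, and let $\Phi$ be the characteristic function of $g$. By invariance, the expectation of $\psi_\xi$ at the eigenvalues of $\diag(x)+\bX$ is $\psi_\xi(x)\Phi(\xi)$. Since $g$ is symmetric, $G(x,\cdot)$ is antisymmetric, and
\begin{equation}\label{Ghat}
\int e^{i\xi\cdot y}\,G(x,dy)=\Phi(\xi)\det(e^{i\xi_jx_k}).
\end{equation}
By~\eqref{hciz}, the integral of $\psi_\xi$ against~\eqref{reflection} is therefore also $\psi_\xi(x)\Phi(\xi)$, so the two measures agree. In general, we condition on $\|\bX\|\leq L$, test against compactly supported functions and let $L\to\infty$.
\end{proof}

When $g$ has a density, we write $G(x,y)$ for the density of $G(x,dy)$.

\begin{lemma}\label{lem:logconcave}
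The diagonal entries of a P\'olya matrix $\bX_0$ have a log-concave density $w$, and $\E\, e^{\varepsilon\|\bX_0\|}<\infty$ for some $\varepsilon>0$.
\end{lemma}

\begin{proof}
Add a small multiple of an independent matrix from the Gaussian Unitary Ensemble to the upper left $2\times2$ corner of $\bX_0$. The result is a P\'olya matrix whose diagonal entries have a continuous positive density $\tilde w$. Positivity of~\eqref{reflection} at $x=(0,u)$ and $y=(c,c+u)$ gives $\tilde w(c)^2\geq\tilde w(c-u)\tilde w(c+u)$, so $\tilde w$ is log-concave. A weak limit of log-concave laws on $\R$ is a point mass or has a log-concave density, and such a density decays exponentially~\cite{SW}. Finally, $v^*\bX_0v$ has density $w$ for each unit vector $v$, and the entries of $\bX_0$ are linear combinations of finitely many such variables.
\end{proof}

Put $F(z)=\int e^{zx}w(x)dx$ and $w_t=w^{*t}$, and let $J$ be the set of real $\theta$ with $F(\theta)<\infty$. For $\theta\in J$ the function $e^{\theta x}w(x)$ is log-concave and integrable, so it decays exponentially and has bounded variation. Hence $J$ is an open interval, and $e^{\theta x}w'$ is a finite signed measure for $\theta\in J$. For $k<t$, the derivative $w_t^{(k)}=(w')^{*k}*w_{t-k}$ is consequently a function, integrable against $e^{\theta x}$ for all $\theta\in J$.

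The eigenvalues $\theta_1,\ldots,\theta_N$ of the matrix $\Theta$ in~\eqref{tilt} lie in $J$, because $\E\, e^{\tr\Theta\bX_0}=\prod_jF(\theta_j)$. For $0\leq k<N\leq t$, define
\[
P_k^{(t)}(y)=\frac1{2\pi i}\oint\frac{e^{zy}F(z)^{-t}}{\prod_{j=1}^{k+1}(z-\theta_j)}\,dz,
\qquad
Q_k^{(t)}(x)=\prod_{j=1}^k\Big(-\frac{d}{dx}-\theta_j\Big)w_t(x).
\]
The contour consists of small circles around the distinct $\theta_j$, enclosing no zero of $F$.

\begin{theorem}\label{thm:kernel}
The eigenvalues of the walk with step~\eqref{tilt} are determinantal on $\{N,N+1,\ldots\}$, with kernel
\begin{equation}\label{kernel}
K(y,t\,|\,x,s)=\sum_{k=0}^{N-1}P_k^{(t)}(y)Q_k^{(s)}(x)-\mathbf 1_{s>t}\,w_{s-t}(x-y).
\end{equation}
\end{theorem}

\begin{proof}
Let $N\leq t_1<\cdots<t_n$, and consider first the walk with step $\bX_0$. By Andr\'eief's identity, the integral of $\psi_\xi$ against $\triangle(x)\det(Q^{(t_1)}_{k-1}(x_j))\,dx$ is a non-zero constant times $\prod_jF(i\xi_j)^{t_1}$. This identifies the law of the eigenvalues at time $t_1$. By invariance the eigenvalues form a Markov chain, with transitions given by Lemma~\ref{lem:reflection}.

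Tilting the steps multiplies the law of the path by a constant times $e^{\tr\Theta\bS(t_n)}$. We may average this factor over simultaneous conjugations of the path. By~\eqref{hciz} and its confluent form, the average is proportional to $\det(e_{k-1}(y_j))/\triangle(y)$, where $y$ is the spectrum at time $t_n$ and $e_k(y_j)$ is the divided difference of $z\mapsto e^{zy_j}$ at $\theta_1,\ldots,\theta_{k+1}$. By Leibniz's rule, the $P_k^{(t_n)}$ arise from the $e_k$ by an invertible triangular transformation. The joint density of the eigenvalues is thus proportional to
\begin{equation}\label{chain}
\det\big(Q^{(t_1)}_{k-1}(x^{(1)}_j)\big)\,
\prod_{\ell=1}^{n-1}\det\big(w_{t_{\ell+1}-t_\ell}(x^{(\ell+1)}_j-x^{(\ell)}_k)\big)\,
\det\big(P^{(t_n)}_{k-1}(x^{(n)}_j)\big).
\end{equation}
For $s>t$ we have $Q_k^{(t)}*w_{s-t}=Q_k^{(s)}$ and $\int w_{s-t}(x-y)P_k^{(s)}(x)dx=P_k^{(t)}(y)$. Moreover,
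\[
\int P_k^{(t)}(x)Q_\ell^{(t)}(x)\,dx=\frac1{2\pi i}\oint\frac{\prod_{j\leq\ell}(z-\theta_j)}{\prod_{j\leq k+1}(z-\theta_j)}\,dz=\delta_{k\ell}.
\]
All these integrals converge absolutely, since $J$ is open. The Eynard--Mehta theorem~\cite{EM} (see~\cite[Section 2.3]{Johansson}) states that a density of the form~\eqref{chain} with these three relations defines a determinantal process with kernel~\eqref{kernel}.
\end{proof}

\section{Determinantal point processes with $N$ particles at each time}\label{sec:algebra}

We now study kernels by restricting them to finite sets of points. Relations between principal minors have been used before as tests of determinantal structure, for instance by Gavrilova and Petrov~\cite{GP}. The relations we need come from the fixed number of particles.

For a finite set $E$, a \emph{Slater determinant} is a function on $E^N$ of the form $V(y)=\det(v_k(y_j))$, where $v_1,\ldots,v_N:E\to\C$ are arbitrary. This class is preserved under multiplication by $\prod_j\gamma(y_j)$ for any function $\gamma$. Its members satisfy the Pl\"ucker relation
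\begin{equation}\label{plucker}
\sum_{j=0}^N(-1)^j\,V(y_1,\ldots,y_{N-1},y'_j)\,V(y'_0,\ldots,\widehat{y'_j},\ldots,y'_N)=0,
\end{equation}
in which the hat marks an omitted variable.

\begin{lemma}\label{lem:rank}
Suppose that a square matrix of size at least $N+2$ has all principal minors of order $N$ non-zero and all those of higher order zero. Then it has rank $N$.
\end{lemma}

\begin{proof}
A principal submatrix of size $N+2$ is singular. If it had rank $N+1$, its adjugate would be $r\ell^{\mathsf T}$, with $r$ and $\ell$ non-zero right and left null vectors. The diagonal of the adjugate vanishes, so $r$ and $\ell$ have disjoint supports. One of the supports then has at most $N$ elements, which makes a principal minor of order $N$ vanish. Hence every such submatrix has rank $N$. It follows that the Schur complement of any principal $N\times N$ block in the full matrix is zero.
\end{proof}

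In the next proposition, $R$ and $E$ should be thought of as sets of points at two different times. We write $K_{\alpha\beta}$ for the submatrix with rows $\alpha$ and columns $\beta$, and $[\omega]=\det K_{\omega\omega}$.

\begin{proposition}\label{prop:factor}
Let $K$ be a complex matrix indexed by a finite disjoint union $R\cup E$, with $|E|\geq N+2$. Assume the following.
\begin{enumerate}
\item[(a)] $[\omega]=0$ whenever $|\omega\cap R|>N$ or $|\omega\cap E|>N$.
\item[(b)] $[y]\neq0$ for every $N$-subset $y$ of $E$.
\item[(c)] Join $i,j\in R$ when $[\tau\cup\{i\}\cup y]\,[\tau\cup\{j\}\cup y]\neq0$ for some $(N-1)$-subset $\tau$ of $R\setminus\{i,j\}$ and some $N$-subset $y$ of $E$. The resulting graph on $R$ is connected.
\end{enumerate}
Then there are Slater determinants $V$ and $B_\omega$, $\omega\subset R$, such that
\begin{equation}\label{factor}
[\omega\cup y]=B_\omega(y)V(y)
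\end{equation}
for all $\omega\subset R$ and all $y\in E^N$ with distinct entries.
\end{proposition}

The point is that $V$ does not depend on $\omega$.

\begin{proof}
By Lemma~\ref{lem:rank}, $K_{EE}$ has rank $N$. Let $\Rin$ be the set of $i\in R$ for which $K_{Ei}$ is not in the column space of $K_{EE}$. Let $\Rout$ be the set of $i\in R$ for which $K_{iE}$ is not in its row space. We shall show that one of these sets is empty.

For an $N$-subset $y$ of $E$, put $K^y=K-K_{\cdot y}K_{yy}^{-1}K_{y\cdot}$. Then $K^y_{EE}=0$. Moreover, $i\in\Rin$ if and only if $K^y_{Ei}\neq0$, and $i\in\Rout$ if and only if $K^y_{iE}\neq0$. Draw an arrow $i\to j$ when $K^y_{ij}\neq0$. Let $\Gamma_y$ consist of $\Rin$ and all points that can be reached from it along arrows within $R$.

\emph{Step 1: $\Gamma_y$ does not meet $\Rout$.} Let $D=\diag(u_i)_{i\in R}$ have small entries, and consider
\[
\widetilde K=\begin{pmatrix}I+K_{RR}D&K_{RE}\\K_{ER}D&K_{EE}\end{pmatrix}.
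\]
For $\alpha\subset E$, its principal minor on $R\cup\alpha$ equals $\sum_{\omega\subset R}[\omega\cup\alpha]\prod_{i\in\omega}u_i$. By (a) and (b), Lemma~\ref{lem:rank} applies to the Schur complement of the block $I+K_{RR}D$. So $\widetilde K$ has rank $|R|+N$. Eliminating first the block $y$ and then the block $R$, we obtain
\[
K^y_{ER}D(I+K^y_{RR}D)^{-1}K^y_{RE}=0.
\]
The $(a,b)$ entry of this identity is the power series
\[
\sum_{k\geq1}(-1)^{k-1}\sum_{i_1,\ldots,i_k\in R}K^y_{ai_1}K^y_{i_1i_2}\cdots K^y_{i_kb}\,u_{i_1}\cdots u_{i_k}=0.
\]
If $\Gamma_y$ met $\Rout$, there would be a path $a\to i_1\to\cdots\to i_k\to b$ with $a,b\in E$ and all $i_\ell\in R$. Take a shortest one. In any shortest path the $\ell$-th interior point is at distance $\ell$ from $a$. Hence the $i_\ell$ are distinct and no other ordering of them gives a path. The coefficient of $u_{i_1}\cdots u_{i_k}$ is then non-zero, a contradiction.

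\emph{Step 2: $\Gamma_y$ does not depend on $y$.} If $i\notin\Rout$ and $j\notin\Rin$, we may write $K_{iE}=\lambda^{\mathsf T}K_{EE}$ and $K_{Ej}=K_{EE}\mu$. Then $K^y_{ij}=K_{ij}-\lambda^{\mathsf T}K_{EE}\mu$, which is independent of $y$. Each point of $\Gamma_y$ is reached from $\Rin$ by a path that does not return to $\Rin$, and by Step 1 this path avoids $\Rout$. All its arrows are therefore present for every other choice of $y$. We write $\Gamma$ for the common set.

\emph{Step 3: $\Gamma$ is empty or equal to $R$.} No arrow leads from $\Gamma$ to $R\setminus\Gamma$, so $K^y_{RR}$ is block triangular. Thus $[\omega\cup y]=[y]\det K^y_{\omega\omega}$ is a function of $\omega\cap\Gamma$ times a function of $\omega\setminus\Gamma$. For $i\in\Gamma$, $j\in R\setminus\Gamma$ and $\tau$ as in (c), this gives
\[
[\tau\cup\{i\}\cup y]\,[\tau\cup\{j\}\cup y]=[\tau\cup\{i,j\}\cup y]\,[\tau\cup y]=0
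\]
by (a). The claim now follows from (c).

By Steps 1 and 3, one of $\Rin$ and $\Rout$ is empty. After transposing $K$ if necessary, we may take it to be $\Rout$. Then $K_{R\cup E,E}$ has rank $N$, so it equals $bv^{\mathsf T}$ for matrices $b,v$ with $N$ columns. Using subscripts to select rows of $b$ and $v$, we get
\[
[\omega\cup y]=\det\big(K_{\omega\cup y,\omega}\ \big|\ b_{\omega\cup y}\big)\cdot\det v_y.
\]
The second factor is $V(y)$. In the first, the rows indexed by $\omega$ are fixed. If they are dependent, the factor is zero. Otherwise it is a constant times the determinant of the other $N$ rows in the quotient by their span. In both cases it is a Slater determinant.
\end{proof}

The next proposition identifies $V$ when the one-time minors approach a squared Vandermonde determinant.

\begin{proposition}\label{prop:flat}
Let $E\subset\R$ be finite with $|E|\geq N+2$. Let $B_m,V_m$ be Slater determinants with $B_m(y)V_m(y)\to\triangle(y)^2$ on $E^N$ as $m\to\infty$. Then there are functions $\gamma_m:E\to\C\setminus\{0\}$ such that $V_m(y)\prod_j\gamma_m(y_j)\to\triangle(y)$.
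\end{proposition}

\begin{proof}
Fix $y^0\in E^N$ with distinct entries. For large $m$ we can write
\[
\triangle(y)=\triangle(y^0)\det C_y,\qquad V_m(y)=V_m(y^0)\det A_y,\qquad B_m(y)=B_m(y^0)\det A'_y,
\]
where $C,A,A'$ are $E\times N$ matrices whose rows $y^0$ form the identity. Any minor taken from the other rows is, up to a sign common to the three matrices, a maximal minor. Such a minor of $C$ is therefore non-zero, and its square is the limit of the product of the corresponding minors of $A$ and $A'$.

For $e\notin y^0$ put $A_{ej}=\alpha_{ej}C_{ej}$. The minors of order one give $A'_{ej}=(1+o(1))C_{ej}/\alpha_{ej}$. The minor with rows $e,f$ and columns $j,1$ then gives
\[
(1+o(1))\chi+(1+o(1))\chi^{-1}\to2,\qquad\text{where}\quad\chi=\frac{\alpha_{ej}\alpha_{f1}}{\alpha_{e1}\alpha_{fj}}.
\]
Hence $\chi\to1$; this is trivially true also when $e=f$ or $j=1$. Now fix $f\notin y^0$. Multiply column $j$ of $A$ by $1/\alpha_{fj}$, row $y^0_j$ by $\alpha_{fj}$, and each row $e\notin y^0$ by $\alpha_{f1}/\alpha_{e1}$. The resulting matrix tends to $C$. The row factors define $\gamma_m$, after the overall constant has been absorbed by means of an $N$-th root.
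\end{proof}

We combine the two propositions in the form in which they will be used.

\begin{theorem}\label{thm:plucker}
Let $K_m$ be measurable kernels on the disjoint union of two copies of $\R$. Assume that their principal minors $[\,\cdot\,]_m$ vanish almost everywhere when more than $N$ points lie in one copy. Assume also that, for some non-zero constants $a_m,b_m$ and some function $G$,
\begin{equation}\label{limits}
a_m[y]_m\to\triangle(y)^2,\qquad b_m[x\cup y]_m\to\triangle(x)\triangle(y)G(x,y)
\end{equation}
for almost all $x\in\R^N$ in the first copy and $y\in\R^N$ in the second. Finally, assume that for some $\delta>0$ we have $G(x,y)\neq0$ for almost all $(x,y)$ whose $2N$ entries lie in an interval of length $\delta$. Then $G(x,\cdot)$ satisfies~\eqref{plucker} for almost all $(x,y,y')\in\R^N\times\R^{N-1}\times\R^{N+1}$.
\end{theorem}

\begin{proof}
Fix $L>\delta$. Perturbing a fine grid gives a non-empty open set of pairs $(R_0,E_0)$ of tuples in $(-L,L)$, such that every subinterval of $[-L,L]$ of length $\delta$ contains at least $N+1$ points of each tuple. By Fubini's theorem, for almost all $(x,y,y')$ with entries in $[-L,L]$ we may choose this pair so that
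\[
R=R_0\cup x\qquad\text{and}\qquad E=E_0\cup y\cup y'
\]
consist of distinct points, and so that all the almost everywhere hypotheses hold on all their subsets, for every $m$.

For large $m$, the restriction of $K_m$ to $R\cup E$ satisfies (a) and (b) of Proposition~\ref{prop:factor}. It also satisfies (c). Indeed, two neighbouring points of $R$ lie in an interval of length $\delta$ that contains $N-1$ further points of $R$ and $N$ points of $E$, and the corresponding limits in~\eqref{limits} are non-zero.

Let $V_m$ be the common factor in~\eqref{factor}. By the case $\omega=\emptyset$ and Proposition~\ref{prop:flat}, we may choose it so that $V_m\to\triangle$. The Slater determinants $b_m[x\cup\cdot\,]_m/V_m$ then converge to $\triangle(x)G(x,\cdot)$ on tuples of distinct points of $E$, and~\eqref{plucker} passes to the limit.
\end{proof}

\section{Long-time limit and the classification}\label{sec:long}

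Call a probability density $q$ on $\Her_N$ \emph{balanced} if it is bounded below by a positive constant near the origin and
\[
\int e^{\tr TX}q(X)\,dX\geq1\qquad\text{for all }T\in\Her_N.
\]
The second condition replaces the requirement of mean zero, and needs no moments. Theorem~\ref{thm:main} will be reduced to the following statement.

\begin{theorem}\label{thm:balanced}
Let $q$ be balanced, and suppose that a walk whose step has density proportional to $e^{\tr\Theta X}q(X)$ satisfies (ii). Then $q$ is the density of a P\'olya matrix.
\end{theorem}

We prepare the proof with three lemmas. Write $q_m=q^{*m}$, and let $\bar q_m(X)=\int q_m(UXU^*)\,dU$ be its unitary average. The first lemma is a version, for densities, of Stone's ratio limit theorem~\cite{Stone}. It is proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:ratio}
If $q$ is balanced, there are constants $c_m>0$ such that $q_m/c_m\to1$ in $L^1_{\mathrm{loc}}(\Her_N)$.
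\end{lemma}

\begin{lemma}\label{lem:independent}
Let $\bX$ be unitarily invariant with a density, and let $G$ be as in~\eqref{reflection}. If $G(x,\cdot)$ satisfies~\eqref{plucker} for almost all $(x,y,y')$, then $\bX$ is a P\'olya matrix.
\end{lemma}

\begin{proof}
Each term of~\eqref{plucker} is a product of integrable functions of disjoint sets of variables, so we may take Fourier transforms in $(y,y')$. Put $D_x(\xi)=\det(e^{i\xi_jx_k})$. By~\eqref{Ghat},
\[
\sum_{j=0}^N(-1)^j\,\Phi(\xi,\eta_j)\Phi(\eta^{(j)})\,D_x(\xi,\eta_j)D_x(\eta^{(j)})=0,
\]
where $\xi\in\R^{N-1}$ and $\eta^{(j)}$ is $(\eta_0,\ldots,\eta_N)$ with $\eta_j$ omitted. By continuity this holds for all $x$.

Choose the entries of $\xi$ and $\eta$ linearly independent over the rationals, and regard the sum as a trigonometric polynomial in $x$. The frequency
\[
(\xi_1+\eta_2,\ \ldots,\ \xi_{N-1}+\eta_N,\ \eta_0+\eta_1)
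\]
occurs once in the term $j=0$, once in the term $j=1$, and nowhere else. The two signs are opposite, so $\Phi(\xi,\eta_0)\Phi(\eta^{(0)})=\Phi(\xi,\eta_1)\Phi(\eta^{(1)})$. This extends to all $\xi,\eta$ by continuity. Setting $\eta_1=\cdots=\eta_N=0$ gives
\[
\Phi(\xi,\eta_0)=\Phi(\xi,0)\,\Phi(\eta_0,0,\ldots,0).
\]
Since $\Phi$ is symmetric, each diagonal entry is independent of the vector formed by the others.
\end{proof}

\begin{lemma}\label{lem:invariance}
If $\bar q_1$ and $\bar q_2$ are densities of P\'olya matrices, then $q=\bar q_1$ almost everywhere.
\end{lemma}

\begin{proof}
The norm has the same law under $q$ and $\bar q_1$. So, by Lemma~\ref{lem:logconcave}, $M(T)=\int e^{\tr TX}q(X)dX$ is finite near $T=0$. For small $T$ with eigenvalues $\xi_j$, the hypothesis gives
\[
\int M(UTU^*)^n\,dU=\prod_{j=1}^NF_n(\xi_j),\qquad n=1,2,
\]
with positive functions $F_n$. Taking $T$ to be a multiple of the identity shows that $F_2=F_1^2$. The real function $U\mapsto M(UTU^*)$ thus has variance zero, and is constant. Hence $q$ and $\bar q_1$ have the same Laplace transform near the origin.
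\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:balanced}]
Fix $n\in\{1,2\}$, and observe the walk at the times $m$, $m+n$ and $2m+n$. Denote the matrices at these times by $X,Y,Z$ and their spectra by $x,y,z$. Up to constants, the densities of $Z$, of $(Y,Z)$ and of $(X,Y,Z)$ are $e^{\tr\Theta Z}$ times
\[
q_{2m+n}(Z),\qquad q_{m+n}(Y)\,q_m(Z-Y),\qquad q_m(X)\,q_n(Y-X)\,q_m(Z-Y).
\]
These are tensor products in the increments. By Lemma~\ref{lem:ratio}, after renormalisation they converge in $L^1_{\mathrm{loc}}$, as $m\to\infty$, to $1$, $1$ and $q_n(Y-X)$ respectively.

The map from a matrix to its spectrum is proper, so the eigenvalue densities also converge in $L^1_{\mathrm{loc}}$. Simultaneous conjugation of $X$ and $Y$ shows that $q_n(Y-X)\,dXdY$ and $\bar q_n(Y-X)\,dXdY$ induce the same measure on $(x,y)$. Let $G$ be the function~\eqref{reflection} associated with $\bar q_n$. By Weyl's integration formula and Lemma~\ref{lem:reflection}, the three limiting eigenvalue densities are, up to constants,
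\begin{equation}\label{three}
h(z),\qquad\triangle(y)^2h(z),\qquad\triangle(x)\triangle(y)G(x,y)h(z),
\end{equation}
where $h(z)=\triangle(z)^2\int e^{\tr\Theta U\diag(z)U^*}dU$ is positive almost everywhere. We pass to a subsequence along which the convergence holds almost everywhere.

By (ii), for large $m$ there is a kernel for these three times. The three eigenvalue densities are constant multiples of its principal minors on $z$, on $y\cup z$ and on $x\cup y\cup z$. By Fubini's theorem we can fix $z$, with $h(z)>0$, such that these limits and the identities of Definition~\ref{def:det} hold for almost all values of the other points. For large $m$ the block indexed by $z$ is invertible. Let $K_m$ be its Schur complement, regarded as a kernel on the first two times. The principal minors of $K_m$ are those of the original kernel with $z$ adjoined, divided by the minor on $z$. They therefore vanish almost everywhere when more than $N$ points share a time, and by~\eqref{three} they satisfy~\eqref{limits}.

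For some $\delta>0$, the density $q_n$ is bounded below on the ball of radius $\delta$ in operator norm. If all entries of $x$ and $y$ lie in an interval of length $\delta$, then $\|Y-X\|\leq\delta$. Hence $G(x,y)\neq0$ for almost all such $(x,y)$.

Theorem~\ref{thm:plucker} and Lemma~\ref{lem:independent} now show that $\bar q_n$ is the density of a P\'olya matrix. This holds for $n=1$ and $n=2$, so Lemma~\ref{lem:invariance} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Theorem~\ref{thm:kernel} shows that (iii) implies (i), and (i) plainly implies (ii). Assume (ii).

We first show that, at some time, the walk has a density bounded below near a multiple of the identity. By (A), some $\bS(t_1)$ has a density $f$. The function $f*f$ is lower semicontinuous, being the increasing limit of the continuous functions $\min(f,k)*\min(f,k)$. Thus $O=\{f*f>0\}$ is open, and it carries the law of $\bS(2t_1)$.

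Let $\pi$ be the projection onto the traceless matrices. By (B), the open set $\pi(O)$ lies in no closed half-space through the origin, so its convex hull contains the origin. Hence $\sum_\ell\lambda_\ell\pi(A_\ell)=0$ for finitely many $A_\ell\in O$ and $\lambda_\ell>0$. Moving $A_1$ slightly within $O$, we may take the $\lambda_\ell$ to be rational, and then to be integers. So a sum of finitely many points of $O$ equals $cI$ for some real $c$. Since $f*f$ is bounded below near each of these points, there is an $n_0$ for which $\bS(n_0)-cI$ has a density $p$ that is bounded below near the origin. The walk with step density $p$ is $\bS(n_0t)-ctI$, and it also satisfies (ii).

The function $T\mapsto\int e^{-\tr TX}p(X)dX\in(0,\infty]$ is lower semicontinuous, equals $1$ at the origin, and tends to infinity with $\|T\|$. It therefore attains a finite minimum at some $\Theta$. The probability density $q\propto e^{-\tr\Theta X}p$ is then balanced, and by Theorem~\ref{thm:balanced} it is the density of a P\'olya matrix. For small $T$ with eigenvalues $\xi_j$, it follows that
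\[
\big(\E\, e^{\tr(T-\Theta)\bX}\big)^{n_0}\ \propto\ e^{c\tr T}\int e^{\tr TX}q(X)\,dX=\prod_{j=1}^Ne^{c\xi_j}F(\xi_j)<\infty,
\]
where $F$ is the Laplace transform of a diagonal entry under $q$.

Let $\bX_0$ have law proportional to $e^{-\tr\Theta X}\prob(\bX\in dX)$. Taking positive $n_0$-th roots above, we see that the Laplace transform of $\bX_0$ near the origin has the form $\prod_jF_0(\xi_j)$. Hence $\bX_0$ is unitarily invariant and has independent diagonal entries. These are non-constant, since otherwise $\bX_0$ would be a fixed multiple of the identity, contrary to (A). This proves (iii).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:wishart}]
Condition (A) holds at time $N$, because $M\mapsto MM^*$ is a submersion on the invertible complex matrices. Condition (B) holds because a non-zero traceless matrix has a negative eigenvalue. So Theorem~\ref{thm:main} applies.

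If $\mathbf v\mathbf v^*$ is a tilt of a P\'olya matrix $\bX_0$, then $\bX_0$ is positive semidefinite of rank one. By invariance it has the law of $\rho\,\mathbf u\mathbf u^*$, with $\mathbf u$ uniform on the unit sphere and independent of $\rho>0$. We have $\E|u_1|^{2k}=k\,\E|u_1|^{2k-2}|u_2|^2$. Independence of the diagonal entries then shows that their moments satisfy $m_k=k\,m_{k-1}m_1$, so these entries are exponentially distributed. An invariant law is determined by the law of its diagonal. Hence $\bX_0$ has the law of $\mathbf g_0\mathbf g_0^*$, where $\mathbf g_0$ is circular Gaussian with scalar covariance. Conversely, $\mathbf g_0\mathbf g_0^*$ is a P\'olya matrix. Its tilts are exactly the matrices $\mathbf g\mathbf g^*$ of the statement.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:levy}]
For $\sigma\mathbf B(t)+tA$, take $w_t$ to be the centred Gaussian density of variance $\sigma^2t$ and $\Theta=A/\sigma^2$. Since $w_t$ is smooth for all real $t>0$, the proof of Theorem~\ref{thm:kernel} applies at all positive times.

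Conversely, suppose that the eigenvalues are determinantal. By Theorem~\ref{thm:main}, $\mathbf Y(1)$ is a tilt of a P\'olya matrix $\bX_0$. Tilting commutes with convolution, so $\bX_0$ is infinitely divisible. Its L\'evy measure $\Pi$ is unitarily invariant, by uniqueness of the L\'evy--Khintchine representation. All moments of $\bX_0$ are finite, and the mixed cumulants of its diagonal entries vanish. At order four this says that
\[
0=\int X_{11}^2X_{22}^2\,\Pi(dX)=\iint(UXU^*)_{11}^2(UXU^*)_{22}^2\,dU\,\Pi(dX).
\]
For $X\neq0$, the integrand on the right is a product of squares of real-analytic functions on the connected group $U(N)$, none of which vanishes identically. Its Haar integral is therefore positive, and so $\Pi=0$. Thus $\bX_0$ is Gaussian. Being a P\'olya matrix, it has the law of $\sigma\mathbf B(1)+cI$, and the tilt only adds $\sigma^2\Theta$ to the mean.
\end{proof}

\appendix

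\section{Proof of the ratio limit lemma}\label{app}

We prove Lemma~\ref{lem:ratio} by the classical device of comparing an exponentially small large deviation probability with a subexponential return probability; see~\cite{KO,Stone}.

Let $\bS(m)=\bX_1+\cdots+\bX_m$ have step density $q$ and law $\mu_m$. Choose $\varepsilon,r>0$ such that $q\geq\varepsilon$ on the ball of radius $4r$ about the origin. Let $B_0$ be the open ball of radius $r$ about the origin, write $|B|$ for Lebesgue measure, and put $C=1/(\varepsilon|B_0|)\geq1$.

We first show that
\begin{equation}\label{subexp}
\mu_m(B_0)=e^{-o(m)}.
\end{equation}
The lower bound in Cram\'er's theorem holds for every law on a Euclidean space~\cite[Section 6.1]{DZ}. For each $a>0$ it gives
\[
\liminf_{m\to\infty}\frac1m\log\prob\big(\|\bS(m)\|<am\big)\geq\inf_T\log\int e^{\tr TX}q(X)\,dX=0.
\]
Fix $0<\eta<1$ and let $k=\lceil\eta m\rceil$. Then $\prob(\|\bS(m-k)\|<2rk)=e^{-o(m)}$. Given $\bS(m-k)=X$ with $\|X\|<2rk$, require that $\bS(m-k+\ell)\in(1-\ell/k)X+B_0$ for $\ell=1,\ldots,k$. Each requirement in turn asks a step to fall in a translate of $B_0$ contained in the ball of radius $4r$, which has probability at least $1/C$. Thus $\mu_m(B_0)\geq C^{-k}e^{-o(m)}$. Letting $\eta\to0$ proves~\eqref{subexp}.

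Next, for $\|H\|\leq r$, let $\nu_H$ be the uniform law on $B_0+H$. Its density $\phi$ with respect to $\mu_1$ takes values in $[0,C]$ and has mean one. By exchangeability of the steps, for every Borel set $B$,
\[
(\nu_H*\mu_{m-1})(B)=\E\Big[\frac1m\sum_{\ell=1}^m\phi(\bX_\ell)\,;\ \bS(m)\in B\Big].
\]
By Hoeffding's inequality, the average differs from $1$ by more than $\eta$ with probability at most $2e^{-2m\eta^2/C^2}$. Hence
\[
\big|(\nu_H*\mu_{m-1})(B)-\mu_m(B)\big|\leq\eta\,\mu_m(B)+2Ce^{-2m\eta^2/C^2}.
\]
Since $(\nu_H*\mu_{m-1})(B+H)=(\nu_0*\mu_{m-1})(B)$, this compares $\mu_m(B+H)$ with $\mu_m(B)$. We iterate a bounded number of times, starting from a smaller $\eta$. It follows that for all $L>r$ and $\eta>0$ there is a $\kappa>0$ with
\[
\mu_m(B+H)\leq(1+\eta)\mu_m(B)+O(e^{-\kappa m}),
\]
uniformly in $B$ and in $\|H\|\leq2L$.

Finally, let $B,B'$ be Borel subsets of the ball of radius $L$. Apply the last inequality to $B\cap(B'-H)$ and integrate over $\|H\|\leq2L$. By Fubini's theorem,
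\[
|B|\,\mu_m(B')\leq(1+\eta)\,|B'|\,\mu_m(B)+O(e^{-\kappa m}).
\]
Take each of the two sets in turn to be $B_0$, and put $c_m=\mu_m(B_0)/|B_0|$. By~\eqref{subexp}, the error term is $o(c_m)$. Since $\eta$ is arbitrary, $\mu_m(B)/c_m\to|B|$ uniformly over Borel subsets of the ball of radius $L$. This is convergence of $q_m/c_m$ to $1$ in $L^1$ of that ball. \qed

\end{document}
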